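# The Statistical Price of a Tight Relaxation in Distributionally Robust Nodewise Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study loss-plus-penalty relaxations of distributionally robust nodewise regression, such as the factor-two relaxation of Wang, Xu and Zhou. We consider $n\gg d$ Gaussian observations of $d$ variables whose correlation matrix has eigenvalues in a fixed interval $[\sigma^2,\Lambda]$, with $\sigma<1$ and $\Lambda\ge2$. The radius is of order $d^2/n$, as their rule prescribes. Every such relaxation that is tight within a fixed factor below $1+\sigma^{-4}$ needs order $d^3$ observations, in the worst case, to estimate the coefficients in spectral norm. Above this threshold some relaxation needs only order $d$, and so does the unrelaxed program. We also construct an identifiable two-cluster model on which, for $d^2\ll n\ll d^3$ and with high probability, their method returns a partition independent of the truth, while the unrelaxed program recovers the truth exactly.

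## 1 Introduction

Large data sets often record many variables that are driven by common hidden causes. Sorting the variables by those causes is the task of *variable clustering*. In the $G$-block model (Bunea et al., 2020), the variables in a cluster share one latent factor. The multi-factor block model (Ando and Bai, 2017) lets them share several. A standard way to find the clusters is *nodewise regression*: one regresses every variable on the others and applies spectral clustering to the magnitudes of the coefficients (Elhamifar and Vidal, 2013).

Wang, Xu and Zhou (2022), hereafter WXZ, recast this regression as distributionally robust optimization (DRO) over a Wasserstein ball. Their method rests on two results. The first relaxes the robust objective, within a factor of 2, to a square-root loss plus a spectral-norm penalty. The second selects the radius $\delta$ of the ball from the data. Together they give a procedure that requires no tuning. Neither result says how accurate the estimator is, and one might hope to improve it with a tighter penalty or a sharper radius. We show that the factor 2 and the order of the radius are both best possible, and that tightness itself limits the method.

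A toy example displays the difficulty. Take $d/2$ independent Gaussian pairs, one with correlation $0.9$ and the rest with correlation $0.1$. The two regression coefficients linking the first pair equal $0.9$. Whenever $d\ll n\ll d^3$, their WXZ estimates average at most $0.1+o(1)$ with high probability (Appendix C).

The cause is the cross term that appears when the relaxed objective is squared. The square-root loss collects the residuals of all $d$ regressions and has order $\sqrt d$. Raising the top singular value by a constant therefore costs order $\sqrt{d\delta}$, which is $\sqrt{d^3/n}$ at the WXZ radius. Fitting the strong pair gains only a constant.

Our contributions are as follows. The statistical results concern Gaussian data with $n$ at least a constant multiple of $d$, and correlation matrices with eigenvalues in a fixed interval $[\sigma^2,\Lambda]$.

- We consider every data-independent penalty added to the square-root loss, convex or not. None achieves an approximation factor below 2. At a radius of order $d^2/n$, every factor below $1+\sigma^{-4}$ forces a worst-case sample size of order $d^3$ for estimation in spectral norm. Every factor above it permits order $d$.
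- At the same radius, the unrelaxed program has error $O(\sqrt{d/n})$. The relaxation thus costs a factor of $d^2$ in sample size. On our hard instances, no radius of smaller order has the coverage property that motivates the WXZ rule.
- We construct an identifiable model with two equal clusters. For $d^2\ll n\ll d^3$ and the same radius, the WXZ method misassigns exactly half of the variables, while the unrelaxed program misassigns none. For any fixed constant, the model can be chosen to defeat all unitarily invariant norms lying between the spectral norm and that multiple of it.

Section 2 sets up the problem and reviews earlier work. Section 3 treats estimation and Section 4 treats clustering. The proofs and the analysis of the radius are in the appendices.

## 2 Robust Nodewise Regression and Its Relaxations

### 2.1 Problem setup

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a matrix $M$, $\|M\|_\infty$ is the largest absolute row sum, $|M|$ is the entrywise absolute value, and $\mathrm{Diag}(M)$ is the diagonal part. The all-one $k\times k$ matrix is $J_k$, and $\bar J_k=J_k/k$. Positive constants $c,C$ may change from line to line. They depend only on parameters declared fixed, never on $n$, $d$ or $\delta$.

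**Definition 1 (Multi-factor block model).** A covariance matrix $\Sigma$ follows the multi-factor block model with partition $G=\{G_1,\dots,G_K\}$ if
$$\Sigma=A\Sigma_FA^\top+\Gamma .$$
Here $\Sigma_F\succeq0$ is the covariance of the factors and $\Gamma\succeq0$ is diagonal. Cluster $G_k$ has $d_k<|G_k|$ factors of its own, and its rows of $A$ load only on those. Factors of different clusters may be correlated.

Fix $0<\sigma<1$ and $\Lambda\ge2$. Let $\mathcal M$ be the set of $d\times d$ correlation matrices that follow this model and have eigenvalues in $[\sigma^2,\Lambda]$.

**Assumption 1.** We observe $n$ independent draws from $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal M$. The data matrix $\mathbf X\in\mathbb R^{n\times d}$ is standardized, so that $\Sigma_n=\mathbf X^\top\mathbf X/n$ is the sample correlation matrix.

For $n\ge Cd$ and a suitable constant $C_0$, the event
$$\mathcal E=\big\{\|\Sigma_n-\Sigma\|_2\le C_0\sqrt{d/n}\big\}$$
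has probability at least $1-2e^{-d}$ (Appendix A.1). Our three theorems hold deterministically on $\mathcal E$, so the radius may depend on the data.

We describe a coefficient matrix $B$ with zero diagonal by $H=I-B$. It ranges over the set $\mathcal F$ of matrices with unit diagonal. The square-root loss is
$$\ell(H)=n^{-1/2}\|\mathbf XH\|_F=\big[\operatorname{tr}(H^\top\Sigma_nH)\big]^{1/2}.$$
For $S\succ0$, the minimizer of $\operatorname{tr}(H^\top SH)$ over $\mathcal F$ is $\mathcal H(S)=S^{-1}[\mathrm{Diag}(S^{-1})]^{-1}$. The target is $H^*=\mathcal H(\Sigma)$, and the least-squares estimate is $H_{\rm LS}=\mathcal H(\Sigma_n)$.

### 2.2 Penalized relaxations

Let $\mathbb P_n$ be the empirical distribution of the rows of $\mathbf X$, and let $\mathcal D$ be the squared Wasserstein distance of order two. The DRO program minimizes over $\mathcal F$ the function
$$g(H)=\sup_{\mathbb P:\ \mathcal D(\mathbb P,\mathbb P_n)\le\delta}\mathbb E_{\mathbb P}\|H^\top X\|_2^2 .$$
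The proof of Theorem 1 in WXZ shows that, for every data matrix,
$$\ell(H)^2+\delta\|H\|_2^2\le g(H)\le\big(\ell(H)+\sqrt\delta\|H\|_2\big)^2. \tag{1}$$
One can also see this directly. For the left side, perturb each observation by $\sqrt\delta$ times a top left singular vector of $H$, with an independent random sign. The right side is Minkowski's inequality.

To ask how far (1) can be improved, we allow an arbitrary penalty.

**Definition 2 ($\tau$-relaxation).** Given $n,d$ and $\delta>0$, a function $R:\mathcal F\to[0,\infty)$ is a *$\tau$-relaxation* if
$$\tau^{-1}\big(\ell(H)+R(H)\big)^2\le g(H)\le\big(\ell(H)+R(H)\big)^2$$
for all $H\in\mathcal F$ and all $\mathbf X\in\mathbb R^{n\times d}$. We write $\hat H$ for any minimizer of $\ell+R$ over $\mathcal F$.

By (1) and the Cauchy–Schwarz inequality,
$$\sqrt\delta\|\cdot\|_2\le R\le L\sqrt\delta\|\cdot\|_2\ \text{ on }\mathcal F\quad\Longrightarrow\quad R\text{ is a }(1+L^2)\text{-relaxation}. \tag{2}$$
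The WXZ penalty is the case $L=1$.

Fix $a\ge1$. We call the radius *calibrated* if
$$a^{-1}d^2/n\le\delta\le a\,d^2/n .$$
Appendix B checks that the WXZ rule gives such a radius and shows that its order cannot be reduced.

### 2.3 A review of related results

With one response, Wasserstein DRO for least squares is exactly a penalized square-root regression (Blanchet, Kang and Murthy, 2019). Stefansson, Vävinggren and Ribeiro (2026) give error bounds in that setting. Bertsimas and Copenhaver (2018) study when robust and penalized regression coincide. Their additive upper bound is attained at zero residual, an observation we use in Lemma 1. Chen and Paschalidis (2020) derive norm-penalized relaxations for several responses under Lipschitz losses.

The exact multi-response problem with squared loss has a convex reformulation and an explicit worst-case covariance (Shafieezadeh-Abadeh et al., 2018). The corresponding transport map also appears in WXZ, and we use it for Theorem 2.

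The closest work is Nietert and Kuhn (2026). For multivariate regression under adversarial distribution shift, they show that exact DRO can have suboptimal regret, whereas adding $\delta$ times a squared spectral norm to the *squared* loss is minimax optimal. Like ours, their constructions use rotational symmetry and residual noise spread over many responses. Our ranking goes the other way, but there is no conflict. Their penalty has no cross term and lies outside Definition 2, and their hard instances have smallest feature eigenvalue equal to $\delta$.

In subspace clustering, Yu and Schuurmans (2011) solve problems with unitarily invariant penalties in closed form. Wang, Wang and Singh (2016) give an example in which adversarial noise reduces sparse subspace clustering to random guessing. In our example the noise is Gaussian, the clusters are identifiable, and removing the relaxation removes the failure.

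## 3 Limits of Penalized Relaxations

### 3.1 The factor two cannot be improved

Tightness constrains a penalty at every point. Let $s_{\min}(H)$ be the smallest singular value of $H$.

**Lemma 1.** *Every $\tau$-relaxation satisfies $\delta\|H\|_2^2\le R(H)^2\le\tau\delta\|H\|_2^2$ on $\mathcal F$. If $H\in\mathcal F$ is invertible, then*
$$R(H)^2\le\delta\big[(\tau-1)\|H\|_2^2+s_{\min}(H)^2\big]. \tag{3}$$
*In particular, $\tau\ge2$ whenever $d\ge2$.*

The WXZ penalty is thus the smallest valid one, and its factor is optimal.

### 3.2 A threshold between cubic and linear sample size

**Theorem 1.** *Fix $\sigma,\Lambda$ and $\tau\ge2$, and put $\zeta=\sigma^{-2}-\sqrt{\tau-1}$. Let Assumption 1 hold with $d\ge C$ and $n\ge Cd$. On $\mathcal E$, the following statements hold for all $\delta>0$.*

*(i) For every $\Sigma\in\mathcal M$ and every $\tau$-relaxation,*
$$\|\hat H\|_2\le C,\qquad\|\hat H-H_{\rm LS}\|_F\le C(d\delta)^{1/4}.$$
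*If $R$ is convex, then also $\|\hat H-H_{\rm LS}\|_F\le C\sqrt{d\delta}$.*

*(ii) Suppose $\tau<1+\sigma^{-4}$, so that $\zeta>0$, and $16$ divides $d$. There is a $\Sigma\in\mathcal M$, depending only on $\sigma$ and $d$, for which every $\tau$-relaxation satisfies*
$$\|\hat H-H^*\|_2\ge\zeta-C\Big(\sqrt{\frac dn}+\frac1d+\frac1{\sqrt{d\delta}}\Big).$$
*If $R$ is convex, then also $\|\hat H-H_{\rm LS}\|_2\ge c\min\{1,\sqrt{d\delta}\}$.*

*(iii) Suppose $\tau>1+\sigma^{-4}$. Then $R(H)=\sqrt\delta\max\{\|H\|_2,\sqrt{\tau-1}\}$ is a convex $\tau$-relaxation, and its minimizer satisfies $\|\hat H-H^*\|_2\le C\sqrt{d/n}$ for every $\Sigma\in\mathcal M$.*

Since $\|H_{\rm LS}-H^*\|_2\le C\sqrt{d/n}$ on $\mathcal E$, substituting a calibrated radius gives the following.

**Corollary 1.** *In the setting of Theorem 1(ii), let $\delta$ be calibrated. Every $\tau$-relaxation has $\|\hat H-H^*\|_2\ge\zeta/2$ whenever $Cd\le n\le cd^3$. Every convex one satisfies, for all $n\ge Cd$,*
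$$c\min\Big\{1,\sqrt{d^3/n}\Big\}\le\|\hat H-H^*\|_2\le C\min\Big\{1,\sqrt{d^3/n}\Big\},$$
*and the upper bound holds throughout $\mathcal M$.*

As $2<1+\sigma^{-4}$ for every $\sigma<1$, the corollary gives the exact worst-case rate of the WXZ estimator. The penalty in part (iii) escapes the bound by being flat near every possible target. It must be chosen with knowledge of $\sigma$, and no fixed factor $\tau$ works for all $\sigma$.

Theorem 1 also shows what retuning the radius can achieve. Let $d\to\infty$ and $n/d\to\infty$ in the model of part (ii). A convex $\tau$-relaxation is then consistent only if $d\delta\to0$. In that case part (i) gives $\|\hat H-H_{\rm LS}\|_F\to0$, so the estimator reduces to plain least squares.

### 3.3 The unrelaxed program

**Theorem 2.** *Fix $\sigma,\Lambda$, and let Assumption 1 hold with $n\ge Cd$. On $\mathcal E$, for every $0<\delta\le cd$, the function $g$ has a unique minimizer $H_{\rm DRO}$ over $\mathcal F$, and*
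$$\|H_{\rm DRO}-H^*\|_2\le C\big(\sqrt{d/n}+\sqrt{\delta/d}\big).$$

A calibrated radius balances the two terms, so the WXZ rule has the right order for the program it was derived from. The worst-case distribution spreads its budget over many directions and changes the covariance by only $O(\sqrt{\delta/d})$ in spectral norm.

Objective values do not reveal the gap between the two estimators. For the WXZ penalty, in the setting of Theorem 2,
$$g(\hat H)\le\big(\ell(H_{\rm DRO})+\sqrt\delta\|H_{\rm DRO}\|_2\big)^2\le\big(1+C\sqrt{\delta/d}\big)\min_{\mathcal F}g,$$
because $\ell\ge c\sqrt d$ on $\mathcal F$. At a calibrated radius and for $n\gg d$, the relaxed solution is therefore optimal up to a factor $1+o(1)$.

## 4 Consequences for Variable Clustering

Biased coefficients might still reveal the right clusters. We now show that they can reveal a different partition altogether.

### 4.1 A two-cluster model

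**Example 1.** Let $q=4^j$ with $j$ odd, and let $d=4qp$ for an integer $p$. Index the variables by $(k,k',x,y)\in[2]\times[2]\times[q]\times[p]$. Let $G$ be the partition according to $k$, and let $G'$ be the partition according to $k'$. Each block of $G$ meets each block of $G'$ in exactly $d/4$ variables.

Take the Hadamard matrix $\Xi=(J_4-2I_4)^{\otimes j}$ and put $P=(I-\Xi/\sqrt q)/2$. Define
$$U=I_2\otimes\bar J_2\otimes\bar J_q\otimes\bar J_p,\qquad W=\bar J_2\otimes I_2\otimes P\otimes\bar J_p,\qquad Z=I-U-W.$$
These are mutually orthogonal projections with constant diagonals. Their ranks are $2$, $r=q+\sqrt q$ and $r'=d-r-2$. Set
$$\Sigma=\sigma^2U+2W+\mu Z,\qquad\mu=(d-2r-2\sigma^2)/r',$$
with $d$ large enough that $\sigma^2<\mu<1$.

**Proposition 1.** *The matrix $\Sigma$ belongs to $\mathcal M$. It follows the multi-factor block model with partition $G$, noise covariance $\sigma^2I$ and $d/2-1$ factors per cluster. If $\sigma^2\le1/(6q)$ and $d\ge20q$, then every representation of $\Sigma$ as in Definition 1 with at least two clusters has partition $G$.*

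The true clusters are carried by the two smallest eigenvalues of $\Sigma$. These produce the two largest singular values of $H^*$, which a tight penalty cuts down. What survives is $W$, whose entries connect variables within the blocks of $G'$.

### 4.2 Results

Following WXZ, we form the similarity matrix $\mathbf C=|B|+|B|^\top$ and run the algorithm of Ng, Jordan and Weiss (2001). With $D$ the diagonal matrix of row sums of $\mathbf C$, it takes the two leading eigenvectors of $D^{-1/2}\mathbf CD^{-1/2}$, normalizes the rows, and applies 2-means. We assume that the last step is solved to optimality.

Consider a partition into two equal halves, and let $V$ project onto the span of their indicators. We say that $\mathbf C$ is *$\eta$-ideal* for the partition if $\|\mathbf C-\beta V\|_\infty\le\eta\beta$ for some $\beta>0$.

**Lemma 2.** *There is an absolute constant $\eta_0\in(0,1)$ such that spectral clustering returns any partition for which $\mathbf C$ is $\eta_0$-ideal.*

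**Theorem 3.** *Fix $a\ge1$, $L\ge1$ and $\eta\in(0,\eta_0]$. In Example 1, fix $q$ with $\sqrt q\ge100L/\eta$ and let $\sigma^2=1/(6q)$. There is a constant $C_1$ with the following property.*

*Let Assumption 1 hold with $d\ge C_1$ and $n\ge C_1d^2$, and let $\delta$ be calibrated. Let $\hat H$ minimize $\ell+\sqrt\delta N$ over $\mathcal F$, where $N$ is any unitarily invariant norm with $\|\cdot\|_2\le N\le L\|\cdot\|_2$. Then on $\mathcal E$:*

*(i) if $n\le d^3/C_1$, the similarity matrix of $\hat H$ is $\eta$-ideal for $G'$, and spectral clustering returns $G'$;*

*(ii) if $n\ge C_1d^3$, it is $\eta$-ideal for $G$, and spectral clustering returns $G$;*

*(iii) the similarity matrix of $H_{\rm DRO}$ is $\eta$-ideal for $G$, and spectral clustering returns $G$.*

The WXZ method is the case $N=\|\cdot\|_2$. In part (i) its output has zero mutual information with the truth. Since $\eta$ can be arbitrarily small, the fault does not lie with spectral clustering: the similarity matrix itself has a nearly perfect block structure, with the wrong blocks.

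## 5 Conclusion

For well-conditioned Gaussian models and a calibrated radius, loss-plus-penalty relaxations pass from cubic to linear sample size at the approximation factor $1+\sigma^{-4}$. The WXZ relaxation is the tightest of this form and is always on the cubic side. The unrelaxed program attains the linear sample size without knowing $\sigma$.

These are worst-case results for $n\ge Cd$, and they do not address the experiments of WXZ, where $n$ is comparable to or smaller than $d$. Our clustering example uses the largest number of factors that the model allows. We have not settled the boundary case $\tau=1+\sigma^{-4}$, nor whether $n\ge C_1d^2$ is necessary in Theorem 3.

## A Proof of Theorems

### A.1 Preliminaries

**The event $\mathcal E$.** For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $m=n-1$ and $t=\sqrt{2d}$. The centered sample covariance $\Sigma_n^\circ$ then satisfies $\|\Sigma_n^\circ-\Sigma\|_2\le C\sqrt{d/n}$. Its diagonal entries are within the same distance of 1, so standardizing changes it by at most $C\sqrt{d/n}$ in spectral norm. This proves the stated probability of $\mathcal E$.

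**Least squares.** Let $S,S'$ be symmetric with eigenvalues in $[\sigma^2/4,4\Lambda]$, and let $H\in\mathcal F$. The matrix $S\mathcal H(S)$ is diagonal, and $H-\mathcal H(S)$ has zero diagonal. Hence
$$\operatorname{tr}(H^\top SH)-\operatorname{tr}\big(\mathcal H(S)^\top S\mathcal H(S)\big)=\big\|S^{1/2}(H-\mathcal H(S))\big\|_F^2. \tag{4}$$
From $S_{ii}(S^{-1})_{ii}\ge1$ and $S^{-1}-S'^{-1}=S^{-1}(S'-S)S'^{-1}$, we obtain
$$\|\mathcal H(S)\|_2\le\frac{\max_iS_{ii}}{\lambda_{\min}(S)},\qquad\|\mathcal H(S)-\mathcal H(S')\|_2\le C\|S-S'\|_2. \tag{5}$$

On $\mathcal E$ and for $n\ge Cd$, the eigenvalues of $\Sigma_n$ lie in $[\sigma^2/2,2\Lambda]$. Therefore
$$\|H^*\|_2\le\sigma^{-2},\qquad\|H_{\rm LS}-H^*\|_2\le C\sqrt{d/n}. \tag{6}$$
Every $H\in\mathcal F$ has $\|H\|_F\ge\sqrt d$, so $c\sqrt d\le\ell(H)\le\sqrt d\|H\|_2$. Dividing (4), with $S=\Sigma_n$, by $\ell(H)+\ell(H_{\rm LS})$ gives
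$$\frac{c\|H-H_{\rm LS}\|_F^2}{\sqrt d\,\|H\|_2}\le\ell(H)-\ell(H_{\rm LS})\le\frac{C\|H-H_{\rm LS}\|_F^2}{\sqrt d}. \tag{7}$$

**The matrices of Example 1.** The matrix $\Xi$ is symmetric, with entries $\pm1$ and diagonal $-1$. It satisfies $\Xi^2=qI$ and $\Xi\mathbf 1=\sqrt q\,\mathbf 1$. Thus $P$ is a projection with $P\mathbf 1=0$ and
$$|P|=\tfrac12I+\tfrac{\sqrt q}2\bar J_q .$$
The stated properties of $U,W,Z$ follow. Moreover, $|W_{ij}|\le2q/d$, and $W_{ij}\ne0$ exactly when $i$ and $j$ share a block of $G'$. If $V'$ projects onto the span of the indicators of $G'$, then
$$\big\||W|-\tfrac{\sqrt q}2V'\big\|_\infty=\tfrac12. \tag{8}$$

Put $\kappa=\mu/\sigma^2-1$ and $\omega=1-\mu/2\in(0,1)$. Then $\mu\Sigma^{-1}=I+\kappa U-\omega W$, which has constant diagonal. For fixed $q$ and $\sigma$ we have $\mu=1+O(1/d)$, and hence
$$H^*=h(I+\kappa U-\omega W),\qquad h=1+O(1/d). \tag{9}$$
In particular,
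$$\|H^*\|_2=\sigma^{-2}+O(1/d),\qquad\|H^*-I\|_F\le C. \tag{10}$$

### A.2 Proof of Lemma 1

When $\mathbf X=0$, (1) gives $g(H)=\delta\|H\|_2^2$. The first claim follows.

Let $H$ be invertible, and write $s_1=\|H\|_2$ and $s=s_{\min}(H)$. If $s=s_1$, then (3) is already proved. Otherwise, let $v$ be a unit left singular vector for $s$, and let every observation equal $(b/s)v$, where $b\ge0$. Then $\ell(H)=b$.

Write $X=(b/s)v+\Delta$ and $\xi=v^\top\Delta$. We have
$$\|H^\top X\|_2^2\le(b+s\xi)^2+s_1^2\big(\|\Delta\|_2^2-\xi^2\big)\le\theta b^2+s_1^2\|\Delta\|_2^2,\qquad\theta=\frac{s_1^2}{s_1^2-s^2},$$
where the last step maximizes over $\xi$. Every distribution in the ball has $\mathbb E\|\Delta\|_2^2\le\delta$, so
$$(b+R(H))^2\le\tau(\theta b^2+\delta s_1^2).$$
Choosing $b=R(H)/(\tau\theta-1)$ yields $R(H)^2\le\delta s_1^2(\tau-1/\theta)$, which is (3).

Combining (3) with the first claim gives $\tau\ge2-s^2/s_1^2$. The matrix $I+t(I-J_d)\in\mathcal F$ has eigenvalues $1+t$ and $1-t(d-1)$. Letting $t\uparrow1/(d-1)$ proves $\tau\ge2$. ∎

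### A.3 Proof of Theorem 1

Optimality of $\hat H$, the bound $\ell(\hat H)\ge\ell(H_{\rm LS})$ and (7) imply
$$R(\hat H)\le R(H)+C\|H-H_{\rm LS}\|_F^2/\sqrt d\qquad\text{for all }H\in\mathcal F. \tag{11}$$

**Part (i).** Taking $H=H_{\rm LS}$ and using Lemma 1 gives $\|\hat H\|_2\le\sqrt\tau\|H_{\rm LS}\|_2\le C$. By (7) and optimality,
$$\|\hat H-H_{\rm LS}\|_F^2\le C\sqrt d\,\big[R(H_{\rm LS})-R(\hat H)\big]\le C\sqrt{d\delta}. \tag{12}$$

Suppose that $R$ is convex and $u=\|H_{\rm LS}-\hat H\|_2>0$. The matrix $H'=H_{\rm LS}+(H_{\rm LS}-\hat H)/u$ lies in $\mathcal F$ and has bounded norm, so $R(H')\le C\sqrt\delta$. Since $H_{\rm LS}=(\hat H+uH')/(1+u)$, convexity gives
$$R(H_{\rm LS})-R(\hat H)\le C\sqrt\delta\,\|\hat H-H_{\rm LS}\|_2. \tag{13}$$
This is trivial when $u=0$. Inserting it into the first inequality of (12) gives the bound $C\sqrt{d\delta}$.

**Part (ii).** Take $\Sigma$ from Example 1 with $q=4$. We construct a competitor that is close to $H_{\rm LS}$ in Frobenius norm and has a small penalty. Consider
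$$H_1=(H_{\rm LS}-H^*)+I+t(I-J_d)\in\mathcal F .$$
Its determinant is a polynomial in $t$, which by (6) does not vanish at $t=0$. We can therefore choose $t\in[1/d,1/(d-1)]$ so that $H_1$ is invertible.

Put $\epsilon=\sqrt{d/n}+1/d$. By (6) and (10),
$$\|H_1\|_2\le1+C\epsilon,\qquad s_{\min}(H_1)\le C\epsilon,\qquad\|H_1-H_{\rm LS}\|_F\le C.$$
Thus (3) gives $R(H_1)\le\sqrt\delta(\sqrt{\tau-1}+C\epsilon)$. By Lemma 1 and (11),
$$\|\hat H\|_2\le R(\hat H)/\sqrt\delta\le\sqrt{\tau-1}+C\epsilon+C/\sqrt{d\delta}.$$
Comparing with $\|H^*\|_2$ in (10) proves the first claim.

Now let $R$ be convex. Lemma 1 gives $R(H_{\rm LS})\ge\sqrt\delta(\sigma^{-2}-C\epsilon)$. For $d\ge C$ and $n\ge Cd$, it follows that $R(H_{\rm LS})-R(H_1)\ge\zeta\sqrt\delta/2$. Apply (11) to $(1-w)H_{\rm LS}+wH_1$ with $w\in[0,1]$:
$$R(H_{\rm LS})-R(\hat H)\ge w\zeta\sqrt\delta/2-Cw^2/\sqrt d .$$
For $w=\min\{1,\zeta\sqrt{d\delta}/(4C)\}$, the right side is at least $w\zeta\sqrt\delta/4$. The second claim now follows from (13).

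**Part (iii).** Let $L=\sqrt{\tau-1}>\sigma^{-2}$. Since $\|H\|_2\ge1$ on $\mathcal F$, the penalty satisfies the hypothesis of (2). By (6), $\|H_{\rm LS}\|_2\le L$ once $n\ge Cd$. Hence $H_{\rm LS}$ minimizes $R$ and is the unique minimizer of $\ell$. So $\hat H=H_{\rm LS}$, and (6) completes the proof. ∎

### A.4 Proof of Theorem 2

We construct a saddle point. For $H\in\mathcal F$, let $M=HH^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_i$. For $\gamma>\lambda_1$, put $T=\gamma(\gamma I-M)^{-1}$. Moving each observation $x$ to $Tx$ costs
$$\psi(\gamma)=\mathbb E_{\mathbb P_n}\|TX-X\|_2^2=\sum_i\frac{\lambda_i^2}{(\gamma-\lambda_i)^2}\,v_i^\top\Sigma_nv_i .$$
This function decreases strictly from $\infty$ to $0$. So $\psi(\gamma)=\delta$ has a unique root, which depends continuously on $H$. Use this root from now on, and put $S(H)=T\Sigma_nT$.

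The concave function $u\mapsto u^\top Mu-\gamma\|u-x\|_2^2$ is maximized at $u=Tx$. Integrating over an optimal coupling, every $\mathbb P$ in the ball satisfies
$$\mathbb E_{\mathbb P}[X^\top MX]\le\gamma\delta+\operatorname{tr}(MS(H))-\gamma\psi(\gamma)=\operatorname{tr}(MS(H)).$$
The image of $\mathbb P_n$ under $T$ lies in the ball and has second-moment matrix $S(H)$. Consequently, for all $H'\in\mathcal F$,
$$g(H)=\operatorname{tr}\big(H^\top S(H)H\big),\qquad g(H')\ge\operatorname{tr}\big(H'^\top S(H)H'\big). \tag{14}$$

Since $\operatorname{tr}M\ge d$, we have $\sum_i\lambda_i^2\ge d$. Thus $\delta=\psi(\gamma)\ge\sigma^2d/(2\gamma^2)$, that is,
$$\gamma\ge\sigma\sqrt{d/(2\delta)} .$$
Let $\mathcal K=\{H\in\mathcal F:\|H\|_2\le16\Lambda/\sigma^2\}$. For $H\in\mathcal K$ and $\delta\le cd$,
$$\|T-I\|_2=\frac{\lambda_1}{\gamma-\lambda_1}\le C\sqrt{\delta/d},\qquad\|S(H)-\Sigma_n\|_2\le C\sqrt{\delta/d}. \tag{15}$$
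If $c$ is small enough, the eigenvalues of $S(H)$ lie in $[\sigma^2/4,4\Lambda]$. By (5), the continuous map $H\mapsto\mathcal H(S(H))$ then sends the compact convex set $\mathcal K$ into itself.

Brouwer's theorem provides a fixed point. By (14) and (4), it is the unique minimizer of $g$ over all of $\mathcal F$. The error bound follows from (5), (15) and the definition of $\mathcal E$. ∎

### A.5 Proof of Proposition 1

The matrix $\Sigma$ has constant diagonal, trace $d$ and eigenvalues in $[\sigma^2,2]$. The matrix $\Sigma-\sigma^2I$ is positive semidefinite, and its kernel is spanned by the indicators of $G_1$ and $G_2$. Hence the coordinates in $G_k$ of a Gaussian vector with this covariance span a space of dimension $d/2-1$. Taking an orthonormal basis of that space as the factors of $G_k$ gives the stated representation.

Now consider any representation, and write $\Gamma=\mu D$, where $D$ has diagonal entries $\gamma_i\ge0$. The hypotheses give $\mu>7/8$ and therefore $\kappa>5q$. Put $M=\kappa U-\omega W$. Since $\Gamma\preceq\Sigma$, we have $\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}\preceq I$, which reads
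$$D^{1/2}MD^{1/2}\preceq I-D. \tag{16}$$

For $i,j$ in the same block of $G$, we have $M_{ij}\ge\nu:=2(\kappa-q)/d>0$. The diagonal of (16) then gives $\gamma_i<1$. Let $\Phi$ be diagonal with entries $\phi_i=\gamma_i/(1-\gamma_i)$. Test (16) against the vector with entries $\sqrt{\gamma_i}/(1-\gamma_i)$ on $G_k$ and zeros elsewhere. This gives $\nu(\sum_{i\in G_k}\phi_i)^2\le\sum_{i\in G_k}\phi_i$, so
$$\operatorname{tr}\Phi\le2/\nu<d/(4q).$$

Take any cluster of the representation. It has more variables than factors, so it supports a vector $v\ne0$ with $A^\top v=0$. Then $\Sigma v=\Gamma v$, that is, $v=(I+M)Dv$. The vector $z=(I-D)v$ has the same support as $v$ and satisfies $z=M\Phi z$. Hence $z=Uz+Wz$ and $Wz=-\omega W\Phi z$. It follows that
$$\|Wz\|_\infty\le\frac{2q}d\,(\operatorname{tr}\Phi)\,\|z\|_\infty<\tfrac12\|z\|_\infty ,$$
and so $\|Uz\|_\infty>\|Wz\|_\infty$.

Since $Uz$ is constant on each block of $G$, the vector $z$ has no zero entry on at least one block. Every cluster therefore contains $G_1$ or $G_2$. With at least two clusters, the partition must be $G$. ∎

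### A.6 Proof of Lemma 2

Let $\mathbf C$ be $\eta$-ideal with $\eta$ small, and rescale so that $\beta=1$. The row sums of $\mathbf C$ lie in $[1-\eta,1+\eta]$. Hence $M=D^{-1/2}\mathbf CD^{-1/2}$ satisfies $\epsilon:=\|M-V\|_\infty=O(\eta)$. By symmetry $\|M-V\|_2\le\epsilon$, so the two leading eigenvalues of $M$ are within $\epsilon$ of 1.

Let $v$ be a unit eigenvector for such an eigenvalue $\theta$. From
$$v-Vv=(1-\theta)v+(M-V)v$$
we get $\|v-Vv\|_\infty\le2\epsilon\|v\|_\infty$. As $\|Vv\|_\infty\le\sqrt{2/d}$, it follows that $\|v-Vv\|_\infty=O(\eta/\sqrt d)$.

Let $Q\in\mathbb R^{d\times2}$ hold the two orthonormal eigenvectors. The rows of $\sqrt{d/2}\,VQ$ take one value $u_k$ on each half, and
$$u_1u_1^\top+u_2u_2^\top=(VQ)^\top(VQ)=I+O(\eta).$$
So $u_1,u_2$ are orthonormal up to $O(\eta)$, and $\|u_1-u_2\|_2\ge1$. Each normalized row of $Q$ is within $\rho=O(\eta)$ of its own $u_k$.

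The optimal 2-means cost is at most $d\rho^2$. Each half therefore contains a row within $\sqrt2\rho$ of an optimal center, so each $u_k$ is within $3\rho$ of a center. When $8\rho<1$, these centers are distinct, and every row is strictly closer to the center of its own half. ∎

### A.7 Proof of Theorem 3

Constants here depend on $a,L,\eta,q$, and $C_1$ is chosen last.

**Step 1: stability.** For $S\succ0$ and $\lambda>0$, let $H_\lambda(S)$ be the unique minimizer over $\mathcal F$ of
$$\tfrac12\operatorname{tr}(H^\top SH)+\lambda N(H).$$
Since $\nabla\ell(H)=\Sigma_nH/\ell(H)$, the optimality conditions show that $\hat H=H_\lambda(\Sigma_n)$ for $\lambda=\sqrt\delta\,\ell(\hat H)$. We fix this $\lambda$. By (2) and Theorem 1(i), $\|\hat H\|_2\le C$, and hence
$$c\sqrt{d^3/n}\le\lambda\le C\sqrt{d^3/n}. \tag{17}$$

Let $H=H_\lambda(S)$ and $H'=H_\lambda(S')$, with $S\succeq\sigma^2I/2$. Adding the two optimality conditions gives $\langle SH-S'H',H-H'\rangle\le0$. Therefore
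$$\|H-H'\|_F\le2\sigma^{-2}\|S-S'\|_F\|H'\|_2. \tag{18}$$

**Step 2: from the Frobenius norm to individual rows.** Let $H_0$ be any linear combination of $U,W,Z$, and put $\Delta=\hat H-H_0$. We claim that
$$\|\Delta\|_\infty+\|\Delta^\top\|_\infty\le C\big(\|\Delta\|_F+d/\sqrt n\big). \tag{19}$$

Call the $p$ variables with the same $(k,k',x)$ a *cell*. Let $\Pi$ exchange two indices $i,j$ in one cell. Conjugation by $\Pi$ fixes $\Sigma$ and $H_0$, and $H_\lambda(\Pi\Sigma_n\Pi)=\Pi\hat H\Pi$.

Because $I-\Pi$ has rank one, $\Sigma_n-\Pi\Sigma_n\Pi$ has rank at most two. Its spectral norm is at most $2\|\Sigma_n-\Sigma\|_2$. So (18) gives
$$\|\Delta-\Pi\Delta\Pi\|_F\le C\sqrt{d/n}.$$
Row $i$ of $\Pi\Delta\Pi$ is a rearrangement of row $j$ of $\Delta$. The Euclidean norms of any two rows of $\Delta$ in one cell thus differ by at most $C\sqrt{d/n}$. The smallest of them is at most $\|\Delta\|_F/\sqrt p$. Multiplying by $\sqrt d=2\sqrt{qp}$ bounds every absolute row sum. The same argument applies to columns, which proves (19).

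**Step 3: the population solution.** Suppose $n\le d^3/C_1$, and let $H_0=H_\lambda(\Sigma)$. First minimize the same objective over the larger set $\{\operatorname{tr}H=d\}$. The minimizer is unique, so it is invariant under conjugation by every orthogonal matrix that commutes with $U,W,Z$. It is therefore a linear combination of these three projections. Its diagonal is then constant and equal to one, so it is $H_0$:
$$H_0=h_UU+h_WW+h_ZZ .$$

Compare the objective at $H_0$ and at $I$. By (4), (10) and (17),
$$N(H_0)\le N(I)+\frac{\|\Sigma^{1/2}(I-H^*)\|_F^2}{2\lambda}\le L+\frac C\lambda\le2L$$
for large $C_1$. All three coefficients are thus at most $2L$ in absolute value. The constraint $2h_U+rh_W+r'h_Z=d$ then gives $h_Z=1+O(1/d)$.

Next we bound $h_W$ from above. Suppose $h_W>0$, and for $0<t<h_W$ consider
$$H_t=H_0-tW+(tr/r')Z\in\mathcal F .$$
The matrix $H_0-tW$ is a convex combination of $H_0$ and $H_0(I-2W)$, and $I-2W$ is orthogonal. Hence $N(H_t)\le N(H_0)+Ltr/r'$. Optimality of $H_0$ as $t\downarrow0$ gives
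$$r(\mu h_Z-2h_W)+\lambda Lr/r'\ge0 .$$
Since $n\ge d^2$, (17) gives $\lambda\le C\sqrt d$, and so $h_W\le1/2+O(d^{-1/2})$. Whatever the sign of $h_W$, we conclude that $b:=h_Z-h_W\ge1/4$ for large $d$.

**Step 4: proof of (i).** The symmetric matrix $B_0=I-H_0$ equals
$$bW-(h_U-h_Z)U+(1-h_Z)I .$$
Put $\beta=b\sqrt q$. Using $\|U\|_\infty=1$ and (8),
$$\big\|2|B_0|-\beta V'\big\|_\infty\le2(4L+1)+b\le\frac{41L}{\sqrt q}\,\beta\le\frac{\eta\beta}2 .$$
By (18), $\|\hat H-H_0\|_F\le C\|\Sigma_n-\Sigma\|_F\le Cd/\sqrt n$. So (19) gives
$$\big\|\mathbf C-2|B_0|\big\|_\infty\le Cd/\sqrt n\le\eta\beta/2$$
for $n\ge C_1d^2$. Thus $\mathbf C$ is $\eta$-ideal for $G'$, and Lemma 2 applies.

**Step 5: proof of (ii) and (iii).** Put $B^*=I-H^*$ and $\beta=2h\kappa$. By (8), (9) and $\kappa>5q$, for large $d$,
$$\big\|2|B^*|-\beta U\big\|_\infty\le h(\sqrt q+1)+2|1-h|\le\frac{\sqrt q}\kappa\,\beta\le\frac{\eta\beta}2 .$$
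The matrix $U$ projects onto the span of the indicators of $G$. By Lemma 2, it remains to show that $\|\Delta\|_\infty+\|\Delta^\top\|_\infty\le\eta\beta/2$, where $\Delta$ is the estimator minus $H^*$.

For $\hat H$, Theorem 1(i) and (6) give $\|\Delta\|_F\le C\sqrt{d^3/n}$. Then (19), with $H_0=H^*$, gives the required bound when $n\ge C_1d^3$.

For $H_{\rm DRO}$, Theorem 2 gives
$$\|\Delta\|_\infty+\|\Delta^\top\|_\infty\le2\sqrt d\,\|\Delta\|_2\le Cd/\sqrt n,$$
which is small enough when $n\ge C_1d^2$. ∎

## B Size of $\delta$ for DRO

The rule that WXZ use in their experiments is option (b) of their recipe. For standardized data, it sets $\delta$ to the $1-\alpha$ quantile of $(4n)^{-1}\sum_{i,j}\xi_{ij}^2$, which they evaluate by simulation. Given the data, the $\xi_{ij}$ are independent centered normal variables with variances $1+(\Sigma_n)_{ij}^2\in[1,2]$. The quantile therefore lies between those of $\chi^2_{d^2}/(4n)$ and $\chi^2_{d^2}/(2n)$. For fixed $\alpha$ and large $d$, it is calibrated with $a=5$.

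The rule is meant to ensure that, with probability $1-\alpha$, the ball contains a distribution under which $H^*$ is optimal. It is derived from an upper bound, so a much smaller radius might seem possible. The next result excludes this on the models used in Theorems 1 and 3.

**Proposition 2.** *Fix $q$ and $\sigma$ in Example 1, and let Assumption 1 hold with $d\ge C$ and $n\ge Cd$. With probability at least $1-C/d$, every $\mathbb P$ under which $H^*$ minimizes $\mathbb E_{\mathbb P}\|H^\top X\|_2^2$ over $\mathcal F$ satisfies $\mathcal D(\mathbb P,\mathbb P_n)\ge cd^2/n$.*

*Proof.* We may assume that $\rho:=\mathcal D(\mathbb P,\mathbb P_n)\le d$. Let $S$ be the second-moment matrix of $\mathbb P$. Optimality means that $SH^*$ is diagonal. By (9), $H^*$ is a multiple of $\Sigma^{-1}$, so $S=D\Sigma$ for a diagonal $D$.

Symmetry of $S$ gives $D_{ii}=D_{jj}$ whenever $\Sigma_{ij}\ne0$. This holds whenever $i$ and $j$ agree in exactly one of the labels $k,k'$, and such pairs form a connected graph. Hence $S=t\Sigma$ for some $t\ge0$.

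Let $(X,Y)$ be an optimal coupling of $\mathbb P_n$ and $\mathbb P$. Minkowski's inequality gives $\sqrt{td}\le\sqrt d+\sqrt\rho$, so $t\le4$. Write
$$S-\Sigma_n=\mathbb E[(Y-X)Y^\top]+\mathbb E[X(Y-X)^\top].$$
Apply the Cauchy–Schwarz inequality to each row of the first term and each column of the second. On $\mathcal E$ this gives
$$\|t\Sigma-\Sigma_n\|_F\le\sqrt\rho\,\big(\|S\|_2^{1/2}+\|\Sigma_n\|_2^{1/2}\big)\le C\sqrt\rho. \tag{20}$$

It remains to bound the left side from below, uniformly in $t$. Put $m=n-1$. The centered sample covariance is $\Sigma_n^\circ=\Sigma^{1/2}\Omega\Sigma^{1/2}$, where $\Omega_{ij}=z_i^\top z_j/m$ for independent $z_i\sim\mathcal N(0,I_m)$. For distinct $i,j,l$,
$$\mathbb E\,\Omega_{ij}^2=\frac1m,\qquad\operatorname{Var}(\Omega_{ij}^2)\le\frac8{m^2},\qquad\operatorname{Cov}(\Omega_{ij}^2,\Omega_{il}^2)=\frac2{m^3},$$
and entries with disjoint indices are independent. By Chebyshev's inequality, $\sum_{i\ne j}\Omega_{ij}^2\ge cd^2/n$ with probability at least $1-C/d^2$. On that event, for some constant $c_1>0$ and all $t$,
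$$\|\Sigma_n^\circ-t\Sigma\|_F\ge\sigma^2\|\Omega-tI\|_F\ge c_1d/\sqrt n .$$

Finally, on the concentration event of Appendix A.1,
$$\|\Sigma_n-\Sigma_n^\circ\|_F\le C\|\mathrm{Diag}(\Sigma_n^\circ)-I\|_F .$$
We have $\mathbb E\|\mathrm{Diag}(\Sigma_n^\circ)-I\|_F^2=2d/m$. By Markov's inequality, $\|\Sigma_n-\Sigma_n^\circ\|_F\le c_1d/(2\sqrt n)$ with probability at least $1-C/d$. Combining these bounds with (20) gives $\rho\ge cd^2/n$. ∎

## C Toy Example

We verify the example from Section 1. It shows that the WXZ estimator can also fail entrywise, in a model with one factor per cluster.

Let $\Sigma$ be block diagonal with $2\times2$ blocks. The first block has correlation $0.9$ and the others have correlation $0.1$, so the eigenvalues lie in $[0.1,1.9]$. The matrix $H^*$ has the same block structure with the correlations negated. In particular, $B^*_{12}=B^*_{21}=0.9$.

On $\mathcal E$ and for $n\ge Cd$, the competitor $H=H_{\rm LS}+0.9(e_1e_2^\top+e_2e_1^\top)$ has $\|H\|_2\le1.1+C\sqrt{d/n}$ by (6). Apply (11) with the WXZ penalty and a calibrated radius. With $v=(e_1-e_2)/\sqrt2$ and $\hat B=I-\hat H$, we obtain
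$$\frac{\hat B_{12}+\hat B_{21}}2=v^\top\hat Hv-1\le\|\hat H\|_2-1\le0.1+C\Big(\sqrt{\frac dn}+\sqrt{\frac n{d^3}}\Big).$$
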